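\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\lX}{\widetilde{X}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Dimension-Dependent Lower Bounds for Distributed Adaptive Spatial Filtering with Null Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Distributed Adaptive Signal Fusion (DASF) algorithm computes a spatial filter in a sensor network while each node transmits only a few fused channels. Its known rate bound with inexact local solvers concerns a local optimality measure, and does not explicitly involve the number $m$ of sensors per node. We show that no dimension-free bound holds for the actual error, even at condition number one. For smooth and strongly convex costs with null constraints, randomly initialized DASF needs $\Omega(\sqrt m)$ iterations to improve appreciably on the best filter in which every node enforces the nulls by itself. This holds in every topology, and for every solver that meets the usual descent conditions with fixed constants and a bounded number of steps. For a single-output filter with white signals and one null, in a fully-connected network of at least three nodes, we find the limiting distribution of the convergence time whenever node-wise nulling is suboptimal. A damped Newton step takes order $\sqrt m$ iterations, so the lower bound is tight, whereas the exact local solver takes order $m$. Solving the local problems exactly can thus be quadratically slower than solving them inexactly.
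\end{abstract}

\section{Introduction}

Spatial filters combine the channels of a wireless sensor network so as to enhance a target signal and reject interference. Gathering all the channels at one place is costly when each node carries a large array. The Distributed Adaptive Signal Fusion (DASF) framework \cite{p1,p2,ns} avoids this by using the current filter as a compressor. A node with $m$ sensors transmits only the $Q$ outputs of its own block of the filter, and the nodes take turns at solving a small version of the design problem. Since the traffic per iteration does not grow with $m$, it is natural to ask whether the number of iterations does.

Hovine and Bertrand \cite{hb} showed that the local problems need not be solved exactly. A few steps of any method satisfying the descent conditions of \cite{abs} give convergence to stationary points, provided that a \emph{compressed} linear independence constraint qualification (LICQ) holds at the accumulation points. They bound a local stationarity measure by $O(1/\sqrt i)$ after $i$ iterations, and note that a rate for the objective would need further assumptions on the functions involved. In their simulations, additional local steps bring the progress per DASF iteration up to that of the exact solver.

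In this work, we show that such assumptions cannot give a rate independent of $m$, and that the exact solver can be far from the fastest. One null constraint is enough. The filters in which every node nulls the interferer separately form an invariant set of DASF, on which the compressed LICQ fails. A random initialization in high dimension places the algorithm close to this set, and the cost then stays on a plateau. Our results are as follows, with the number of nodes held fixed.
\begin{itemize}
\item For smooth and strongly convex costs, the plateau lasts $\Omega(\sqrt m)$ iterations. This holds in every topology, for every solver of \cite{hb} with fixed constants and a bounded number of steps (Theorem~\ref{th:lower}).
\item For white signals, one output, one null and a fully-connected network of at least three nodes, we obtain the limit law of the convergence time whenever the plateau lies above the optimum (Theorem~\ref{th:law}). The time is of order $\sqrt m$ for damped Newton steps, and of order $m$ for the exact solver. In the latter case, each node transmits on the order of as many sample batches as it has raw channels.
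\item In the same setting and under a mild condition on the data, each extra damped step per iteration asymptotically \emph{multiplies} the convergence time by a constant larger than one (Corollary~\ref{cor:steps}).
\end{itemize}

The closest earlier work concerns the fixed points of such algorithms. Suboptimal equilibria caused by rank-deficient compressed constraints were recognized in distributed linearly constrained minimum variance (LCMV) beamforming \cite{dlcmv}, and the scheme of \cite{gsc} handles multiple constraints by transmitting additional channels. Musluoglu, Hovine and Bertrand \cite[Sec.~III-B]{p2} warn that DASF may become very slow near a fixed point that almost violates their qualification. They regard this as rare and do not quantify it. We find that, with a null constraint and large arrays, it is the typical outcome of a random start. We know of no earlier lower bound on the iteration count of DASF in terms of the array size. General lower bounds for distributed features, such as \cite{clz}, are driven by the condition number, which equals one in our examples.

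Two ingredients come from elsewhere. Lemma~\ref{lem:speed} uses a perturbed form of the error-bound argument of Luo and Tseng \cite{lt}. The principle that a small initial overlap with superlinear growth causes a polynomial delay is familiar from online learning in high dimension \cite{bgj}.

Sections~\ref{sec:problem} and~\ref{sec:dasf} state the problem and the algorithm. Section~\ref{sec:lower} proves the general lower bound, and Section~\ref{sec:law} compares exact and inexact solvers. Section~\ref{sec:concl} concludes.

\section{Problem Statement}
\label{sec:problem}

A network of $K\ge2$ nodes observes a signal $\bm y(t)\in\R^M$, of which node $k$ senses $M_k$ channels. The filter $X\in\R^{M\times Q}$ and the matrix $B\in\R^{M\times P}$ of interferer steering vectors are partitioned accordingly into blocks $X_k$ and $B_k$. We consider
\begin{equation}
\label{eq:problem}
\min_X\ f(X)\quad\text{s.t.}\quad B^TX=0,
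\end{equation}
with solution $X^\star$ and optimal value $f^\star$. The main example is the Wiener filter with nulls, where $f$ equals $\mathbb E\norm{X^T\bm y-\bm d}^2$ up to a constant. As in \cite{hb}, the statistics are stationary and perfectly estimated. Norms are Euclidean or Frobenius, and $L$ denotes the sum of $f$ and the indicator function of the feasible set.

\begin{assumption}
\label{ass:main}
The cost $f$ is $\sigma$-strongly convex with $\bar\sigma$-Lipschitz gradient. Its unconstrained minimum is $0$, and $f(0)\le\Delta$. Each $B_k$ has $P$ singular values in $[\rho,1]$, where $\rho>0$.
\end{assumption}

We call $Z_k\triangleq B_k^TX_k$ the \emph{leakage} of node $k$, and write $Z=(Z_1,\dots,Z_K)$. Feasibility means that $\sum_kZ_k=0$, so the leakages of different nodes are allowed to cancel. Forbidding such cancellations gives the \emph{node-wise nulling} filter
\begin{equation}
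\bar X\triangleq\arg\min\{f(X)\;|\;Z=0\},\qquad \bar f\triangleq f(\bar X).
\end{equation}
We have $\bar f\ge f^\star$, with equality only if $X^\star$ has no leakage at any node. For $P=Q=1$, the compressed LICQ of \cite{hb} is exactly the condition $Z\ne0$. It therefore holds at the optimum whenever $\bar f>f^\star$.

\section{DASF Overview}
\label{sec:dasf}

Iteration $i\ge0$ is carried out by node $q=(i\bmod K)+1$, and $K$ consecutive iterations form a \emph{sweep}. The other nodes are grouped into branches \cite{p1}. Branches are single nodes in a fully-connected network, and we allow any grouping at any iteration. The local variable $\lX$ consists of a new block $X_q$ and one $Q\times Q$ matrix $G$ per branch. It represents the filter $C_q^i\lX$ whose blocks are $X_q$ and
\begin{equation}
\label{eq:update}
X_k=X_k^iG\qquad\text{for $k$ in the branch of $G$.}
\end{equation}
A local solver for $\tilde L^i(\lX)\triangleq L(C_q^i\lX)$ produces iterates $\lX^{i,0},\dots,\lX^{i,n_i}$, and the new filter is $X^{i+1}=C_q^i\lX^{i,n_i}$.

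The next definition is \cite[Definition~1]{hb}, with uniform constants and a cap on $n_i$. Since a random $X^0$ is infeasible, we ask very little of iteration $0$.

\begin{definition}[Admissible run]
\label{def:adm}
Let $R,c,N>0$. A run is admissible if $X^1$ is feasible, $f(X^1)\le\Delta$, and for all $i\ge1$ we have $1\le n_i\le N$ and
\begin{enumerate}
\item[(C1)] $\lX^{i,0}$ consists of $X_q^i$ and identity matrices,
\item[(C2)] $\tilde L^i(\lX^{i,j})-\tilde L^i(\lX^{i,j+1})\ge R\norm{\lX^{i,j+1}-\lX^{i,j}}^2$,
\item[(C3)] $\dist(0,\partial\tilde L^i(\lX^{i,j+1}))\le c\norm{\lX^{i,j+1}-\lX^{i,j}}$,
\end{enumerate}
for $0\le j<n_i$.
\end{definition}

The solver is otherwise arbitrary. It may even know the whole problem and its solution.

\section{Lower Bounds for Inexact Local Solvers}
\label{sec:lower}

In this section, $\kappa$ denotes positive constants that may change from line to line. They depend only on $K,P,Q,\sigma,\bar\sigma,\rho,\Delta,R,c,N$, and never on the $M_k$ or the topology.

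\subsection{A Speed Limit for the Leakage}

Let $\Pi_k$ be the orthogonal projector onto the null space of $B_k^T$, and let $\Pi$ be the block-diagonal matrix of the $\Pi_k$. The length of the solver's path at iteration $i$ is
\[
\delta_i\triangleq\textstyle\sum_{j<n_i}\norm{\lX^{i,j+1}-\lX^{i,j}}.
\]

\begin{lemma}[Effect of One Iteration]
\label{lem:one}
Under Assumption~\ref{ass:main}, an admissible run satisfies $\norm{X^i}\le\kappa$ and $\delta_i\le\kappa$ for $i\ge1$, as well as
\begin{align}
f(X^i)-f(X^{i+1})&\ge (R/N)\,\delta_i^2,\label{eq:a}\\
\norm{X^{i+1}-X^i}&\le\kappa\,\delta_i,\label{eq:b}\\
\norm{Z^{i+1}-Z^i}&\le\sqrt K\,\norm{Z^i}\,\delta_i,\label{eq:c}\\
\norm{\Pi_q\nabla_{X_q}f(X^{i+1})}&\le c\,\delta_i.\label{eq:d}
\end{align}
\end{lemma}
\begin{proof}
By (C1) and (C2), all the iterates are feasible. Summing (C2) and applying the Cauchy--Schwarz inequality gives \eqref{eq:a}. Hence $f(X^i)\le\Delta$ and $\delta_i\le\kappa$. The set $\{f\le\Delta\}$ contains $0$ and has diameter at most $2\sqrt{2\Delta/\sigma}$, which bounds $X^i$. Then \eqref{eq:b} follows from \eqref{eq:update}.

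For $k\ne q$ we have $Z_k^{i+1}-Z_k^i=Z_k^i(G-I)$ with $\norm{G-I}\le\delta_i$. By feasibility, the change of $Z_q$ is minus the sum of these $K-1$ changes. This proves \eqref{eq:c}.

Finally, $\tilde L^i$ is a smooth function plus the indicator function of a subspace. Its subgradients have the form $C_q^{iT}(\nabla f+B\Lambda)$, whose block associated with $X_q$ is $\nabla_{X_q}f+B_q\Lambda$. Applying $\Pi_q$ to this block and using (C3) at the last step gives \eqref{eq:d}.
\end{proof}

Inequality \eqref{eq:c} shows that leakage can only be multiplied, never created. On its own, it would allow exponential growth. We now show that a solver which makes progress on the rest of the problem cannot keep $\delta_i$ large enough for this.

\begin{lemma}[Slow Growth of the Leakage]
\label{lem:speed}
Under Assumption~\ref{ass:main}, there is a constant $\kappa_0$, of the type above, with the following property. If an admissible run has $\norm{Z^1}\le h$ for some $h>0$, then
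\begin{equation}
\norm{Z^i}\le\kappa_0h\quad\text{and}\quad f(X^i)\ge\bar f-\kappa h
\end{equation}
for all $1\le i\le1/(\kappa_0h)$.
\end{lemma}
\begin{proof}
Since $\bar f\le f(0)$, the point $\bar X$ and the gradient $\nabla f(\bar X)$ are bounded by $\kappa$. By optimality, $\nabla_{X_k}f(\bar X)=B_k\Lambda_k$ for some $\Lambda_k$ with $\norm{\Lambda_k}\le\kappa$. Define
\begin{align}
F(X)&\triangleq f(X)-\bar f-\inner{\nabla f(\bar X)}{X-\bar X}\nonumber\\
&=f(X)-\bar f-\textstyle\sum_k\inner{\Lambda_k}{Z_k}.\label{eq:F}
\end{align}
Convexity gives $F\ge0$, and therefore $f\ge\bar f-\kappa\norm Z$. It remains to bound the leakage.

Let $E=X-\bar X$. We have $\Pi\nabla F=\Pi\nabla f$, $\norm{\nabla F(X)}\le\bar\sigma\norm E$ and $\norm{(I-\Pi)E}\le\norm Z/\rho$. Thus
\[
\sigma\norm E^2\le\inner{\nabla F(X)}{E}\le\big(\norm{\Pi\nabla f(X)}+\tfrac{\bar\sigma}{\rho}\norm Z\big)\norm E.
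\]
As $F\le\bar\sigma\norm E^2/2$, we obtain the error bound
\begin{equation}
\label{eq:eb}
F(X)\le\kappa\big(\norm{\Pi\nabla f(X)}^2+\norm Z^2\big).
\end{equation}

Suppose that $\norm{Z^i}\le H$ for $1\le i\le I$. By \eqref{eq:c}, we also have $\norm{Z^{I+1}}\le\kappa H$. For $i\le I$, \eqref{eq:a}, \eqref{eq:c} and \eqref{eq:F} yield
\[
F(X^i)-F(X^{i+1})\ge\tfrac RN\delta_i^2-\kappa H\delta_i\ge\tfrac R{2N}\delta_i^2-\kappa H^2.
\]
Let $F_s=F(X^{sK+1})$, and let $D_s$ be the sum of $\delta_i^2$ over $sK<i\le(s+1)K$. Whenever $(s+1)K\le I$,
\begin{equation}
\label{eq:Ds}
D_s\le\kappa(F_s-F_{s+1})+\kappa H^2.
\end{equation}
Every node updates once in this range. By \eqref{eq:b} and \eqref{eq:d}, the last point of the sweep therefore satisfies $\norm{\Pi\nabla f}^2\le\kappa D_s$, and \eqref{eq:eb} gives $F_{s+1}\le\kappa(D_s+H^2)$. Combining this with \eqref{eq:Ds},
\[
F_{s+1}\le\theta F_s+\kappa H^2,\qquad\theta=\kappa/(1+\kappa)<1.
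\]
Since $F_0\le\kappa$, both $F_s$ and $D_s$ are at most $\kappa(\theta^s+H^2)$. We take square roots and sum, bounding the terms of a last incomplete sweep by $\kappa$. This gives a constant $\kappa_1$, independent of $H$ and $I$, such that
\[
\textstyle\sum_{i=1}^I\delta_i\le\kappa_1(1+IH).
\]
By \eqref{eq:c}, it follows that $\norm{Z^{I+1}}\le h\exp(\sqrt K\kappa_1(1+IH))$.

Now set $\kappa_0=\exp(2\sqrt K\kappa_1)$ and $H=\kappa_0h$. Then $\norm{Z^{I+1}}\le H$ as long as $I\le1/H$, and induction on $I$ completes the proof.
\end{proof}

\subsection{Random Initialization}

\begin{theorem}[Lower Bound for All Admissible Solvers]
\label{th:lower}
Let Assumption~\ref{ass:main} hold, let $M_k\ge m\ge Q$ for all $k$, and let $X^0$ have i.i.d.\ centered Gaussian entries of any positive variance. For each $\epsilon\in(0,1)$, with probability at least $1-\epsilon$, every admissible run from $X^0$ satisfies
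\begin{equation}
\label{eq:lower}
f(X^i)\ge\bar f-\frac{\kappa}{\sqrt{\epsilon m}}\qquad\text{for }1\le i\le\frac{\sqrt{\epsilon m}}{\kappa}.
\end{equation}
\end{theorem}
\begin{proof}
Let $U_k$ be an orthonormal basis of the range of $X_k^0$. By rotational invariance, $\mathbb E\,U_kU_k^T=(Q/M_k)I$, so that $\mathbb E\norm{B_k^TU_k}^2\le PQ/m$. By Markov's inequality,
\[
\textstyle\sum_k\norm{B_k^TU_k}^2\le KPQ/(\epsilon m)
\]
with probability at least $1-\epsilon$. For $k\ne1$, the columns of $X_k^1$ lie in the range of $U_k$. Hence $\norm{Z_k^1}\le\norm{B_k^TU_k}\norm{X_k^1}$. Since $\norm{X^1}\le\kappa$ and $Z_1^1=-\sum_{k\ne1}Z_k^1$, Lemma~\ref{lem:speed} applies with $h=\kappa/\sqrt{\epsilon m}$.
\end{proof}

Strong convexity gives $\dist(0,\partial L(X))^2\ge2\sigma(f(X)-f^\star)$. If $\bar f-f^\star$ stays bounded away from zero as $m$ grows, then so does the \emph{global} stationarity measure, for $\Omega(\sqrt m)$ iterations. The rate bound of \cite{hb} can therefore not be transferred from the local measure to the global one with dimension-free constants.

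\subsection{Warm Starts}

An initialization that uses $B$ falls outside Theorem~\ref{th:lower}. However, when the optimal leakage $\gamma\triangleq\norm{Z^\star}$ is itself small, even a start close to the optimum can be slow.

\begin{proposition}[Slow Convergence Near the Optimum]
\label{prop:warm}
Let Assumption~\ref{ass:main} hold and let $t>0$. There is a feasible $X^0$ with $\norm{X^0-X^\star}\le t$ such that every run satisfying (C1), (C2) and $n_i\le N$ for all $i\ge0$ has
\[
\norm{X^i-X^\star}\ge\rho t/2\qquad\text{for }i\le1/(\kappa(\gamma+t)^2).
\]
\end{proposition}
\begin{proof}
Choose $Y=(Y_1,\dots,Y_K)$ with $\sum_kY_k=0$ and $\norm Y=\rho t$, and set $X_k^0=X_k^\star+(B_k^T)^\dagger Y_k$. This point is feasible and within $t$ of $X^\star$, so $f(X^0)-f^\star\le\bar\sigma t^2/2$. The proofs of \eqref{eq:a} and \eqref{eq:c} apply from $i=0$. They give $\sum_i\delta_i^2\le\kappa t^2$ and, by strong convexity, $\norm{Z^i}\le\gamma+\kappa t$. Hence
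\[
\norm{Z^i-Z^0}\le\kappa(\gamma+t)\,t\sqrt i,
\]
which is at most $\rho t/2$ in the stated range. It remains to note that $\norm{X^i-X^\star}\ge\norm{Z^i-Z^\star}\ge\rho t-\norm{Z^i-Z^0}$.
\end{proof}

For example, let $P=Q=1$, $M_k=m$ and $f(x)=\frac12\norm{x-x^\circ}^2$, where $x^\circ$ and $B$ have independent $\mathcal N(0,1/m)$ entries. Each $B_k^Tx_k^\circ$ is then of order $m^{-1/2}$ in probability, and so is $\gamma$. For $t\le m^{-1/2}$, reducing the error by a constant factor can take $\Omega(m)$ iterations.

\section{Exact Versus Inexact Local Solvers}
\label{sec:law}

\subsection{Model and Solvers}

We now take a fully-connected network with $K\ge3$, $M_k=m$ and $P=Q=1$, and use lowercase letters for $X$, $B$ and $Z$. For a white signal $\bm y$, the Wiener cost reduces to
\begin{equation}
\label{eq:white}
f(x)=\tfrac12\norm{x-x^\circ}^2,\qquad x_k^\circ=\alpha_ke_k+\ell_kb_k,
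\end{equation}
where $e_k$ is a unit vector orthogonal to $b_k$. The numbers $\alpha_k>0$, $\ell_k\in\R$ and $\nu_k\triangleq\norm{b_k}^2>0$ are held fixed as $m$ grows. We have $\bar x_k=\alpha_ke_k$, and
\begin{equation}
\label{eq:cost}
f(x)=\bar f-\inner\ell z+\tfrac12\norm{x-\bar x}^2,
\end{equation}
\[
\bar f=\tfrac12\textstyle\sum_k\nu_k\ell_k^2,\qquad f^\star=\tfrac12\big(\sum_k\nu_k\ell_k\big)^2/\sum_k\nu_k .
\]
We assume that the $\ell_k$ are not all equal, which is equivalent to $\bar f>f^\star$. The gap can be the whole cost, since $f^\star=0$ when $\sum_k\nu_k\ell_k=0$. The initial filter is $x^0\sim\mathcal N(0,I/m)$.

For $\beta\in[0,1)$, the solver $S_\beta$ returns the orthogonal projection of $\beta x^i+(1-\beta)x^\circ$ onto the local feasible subspace $\operatorname{range}(C_q^i)\cap b^\perp$. Thus $S_0$ is the exact solver. Running $n$ projected Newton steps of size $\mu\in(0,1)$ gives $S_\beta$ with $\beta=(1-\mu)^n$. These are also projected gradient steps, if the fused signals are first normalized to unit power. If $x^i$ is feasible and $\hat x$ is the exact local solution, then
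\begin{equation}
\label{eq:dec}
\begin{gathered}
x^{i+1}=\beta x^i+(1-\beta)\hat x,\\
f(x^i)-f(x^{i+1})=\tfrac12(1-\beta^2)\norm{x^i-\hat x}^2.
\end{gathered}
\end{equation}

Write $x_k=a_ke_k+(z_k/\nu_k)b_k+r_kw_k$, where the unit vector $w_k$ is orthogonal to $e_k$ and $b_k$ and is fixed by $x_k^0$. If the blocks $k\ne q$ are nonzero, the update at node $q$ reads
\begin{equation}
\label{eq:step}
\begin{aligned}
x_q^+&=\beta x_q+(1-\beta)(x_q^\circ-\lambda b_q),\\
x_k^+&=g_kx_k\qquad(k\ne q),\\
g_k&=\beta+(1-\beta)\frac{\alpha_ka_k+(\ell_k-\lambda)z_k}{\norm{x_k}^2}.
\end{aligned}
\end{equation}
The multiplier $\lambda$ solves the linear equation $\sum_kz_k^+=0$, in which its coefficient is $-(1-\beta)(\nu_q+\sum_{k\ne q}z_k^2/\norm{x_k}^2)\ne0$. Hence \eqref{eq:step} is a smooth map of $(a,z,r)\in\R^{3K}$ that does not depend on $m$, and $\lambda=\ell_q$ when $z=0$. From here on, constants may depend on $K$, $\beta$, $\alpha$, $\ell$ and $\nu$, but not on $m$.

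Three more objects are needed. The first is the hyperplane $\mathcal H\triangleq\{z\in\R^K\,|\,\sum_kz_k=0\}$. The second is the vector $\psi_\beta\in\mathcal H$, whose entries are $\psi_q=p_q-p_{q-1}$, where $p$ is the unique solution of
\begin{equation}
\label{eq:p}
p_q=\beta p_{q-1}+(1-\beta)\ell_q,\qquad p_0=p_K.
\end{equation}
We have $\ell_q=p_{q-1}+\psi_q/(1-\beta)$ and $\sum_qp_{q-1}\psi_q=-\norm{\psi_\beta}^2/2$. As $\ell$ is not constant, it follows that $\psi_\beta\neq0$ and
\begin{equation}
\label{eq:pos}
\inner\ell{\psi_\beta}=\frac{1+\beta}{2(1-\beta)}\norm{\psi_\beta}^2>0.
\end{equation}
The third is the \emph{crossing time}. With $\Theta(z)\triangleq\sum_kz_k^2/\alpha_k^2$, it is defined for linearly independent $\omega,\psi$ by
\begin{equation}
\label{eq:tau}
\tau(\omega,\psi)\triangleq\int_0^\infty\!\!\frac{dt}{\Theta(\omega+t\psi)}=\frac{\vartheta}{\sin\vartheta\,\sqrt{\Theta(\omega)\Theta(\psi)}},
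\end{equation}
where $\vartheta$ is the angle between $\omega$ and $\psi$ in the inner product associated with $\Theta$.

\subsection{The Three Phases of a Run}

A run enters the plateau, crosses it, and then converges linearly. We treat these phases in reverse order.

\begin{lemma}[Linear Convergence Below the Plateau]
\label{lem:final}
For each $\delta>0$ there is $\theta<1$, independent of $m$, such that any sweep of $S_\beta$ from a feasible $x$ with $f(x)\le\bar f-\delta$ multiplies $f-f^\star$ by at most $\theta$.
\end{lemma}
\begin{proof}
The constants in this proof may depend on $\delta$. Let $D$ be the decrease of $f$ over the sweep. By \eqref{eq:dec}, the exact local solution $\hat x$ of every node $q$ is within $O(\sqrt D)$ of the bounded point $x$. There is a multiplier $\lambda_q$ such that $\hat x-x^\circ+\lambda_qb$ is orthogonal to the range of $C_q^i$. Its $q$-th block is thus zero, so
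\begin{equation}
\label{eq:own}
\norm{x_q-x_q^\circ+\lambda_qb_q}=O(\sqrt D),
\end{equation}
and $\lambda_q$ is bounded.

By \eqref{eq:cost}, some node $k$ has $|z_k|\ge\delta/\sum_l|\ell_l|$. The range of $C_q^i$ is a direct sum over the nodes and contains $\hat x$. Therefore $\inner{\hat x_k}{\hat x_k-x_k^\circ+\lambda_qb_k}=0$, which gives
\[
\inner{x_k}{x_k-x_k^\circ}+\lambda_qz_k=O(\sqrt D)\qquad\text{for all }q.
\]
Hence $\lambda_q-\lambda_1=O(\sqrt D)$, and \eqref{eq:own} yields $\norm{x-x^\circ+\lambda_1b}=O(\sqrt D)$. The projection of this vector onto $b^\perp$ is $x-x^\star$. We conclude that $f(x)-f^\star=\frac12\norm{x-x^\star}^2=O(D)$.
\end{proof}

\begin{lemma}[Crossing the Plateau]
\label{lem:cross}
Let $\omega\in\mathcal H$ be linearly independent of $\psi_\beta$, and let $\varphi\in(f^\star,\bar f)$. Start $S_\beta$ at node $1$ from feasible points indexed by $\varepsilon\to0^+$, with $x-\bar x\to0$ and $z/\varepsilon\to\omega$. Then the number $T$ of iterations needed to reach $f\le\varphi$ satisfies
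\[
\varepsilon T/K\to\tau(\omega,\psi_\beta).
\]
\end{lemma}
\begin{proof}
We write $\psi=\psi_\beta$. Constants may also depend on $\omega$, and $o(1)$ refers to $\varepsilon\to0$.

\emph{Step 1: one iteration.} Near $\bar x$, we use the coordinates $u_k=a_k-\alpha_k$, $r_k$ and $\hat z_k=\alpha_kz_k/a_k$. Let $E=\norm u+\norm r+\norm{\hat z}$. Expanding \eqref{eq:step} with $\lambda=\ell_q+O(E)$ gives
\begin{equation}
\label{eq:u}
u_k^+=\beta u_k+(1-\beta)(\ell_k-\ell_q)\hat z_k/\alpha_k+O(E^2)
\end{equation}
for all $k$, including $k=q$. Moreover, $r_q^+=\beta r_q$ and $r_k^+=r_k+O(E^2)$ for $k\ne q$.

The coordinate $\hat z_k$ is unchanged when $x_k$ is rescaled, so $\hat z_k^+=\hat z_k$ for $k\ne q$. The constraint $\sum_ka_k\hat z_k/\alpha_k=0$ holds before and after the update. Subtracting the two equations gives the exact identity
\begin{equation}
\label{eq:zq}
\hat z_q^+-\hat z_q=-\frac{\alpha_q}{a_q^+}\sum_k\frac{\hat z_k}{\alpha_k}(u_k^+-u_k).
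\end{equation}
In particular, $\hat z^+-\hat z=O(\norm{\hat z}E)$.

Define $v_k=u_k-(\ell_k-p_{q-1})\hat z_k/\alpha_k$ before the update of node $q$. Define $v_k^+$ in the same way after it, with $p_q$ in place of $p_{q-1}$. By \eqref{eq:p} and \eqref{eq:u},
\begin{align*}
v^+&=\beta v+O(E^2),\\
u_k^+-u_k&=-\psi_q\hat z_k/\alpha_k+O(\norm v+E^2).
\end{align*}
Substituting into \eqref{eq:zq},
\[
\hat z_q^+-\hat z_q=\Theta(\hat z)\,\psi_q+O\big(\norm{\hat z}(\norm v+E^2)\big).
\]

\emph{Step 2: one sweep.} Let $\hat z^s$ and $h_s$ be the values of $\hat z$ and $\norm v+\norm r$ after $s$ sweeps. At that time, $E$ is comparable to $h_s+\norm{\hat z^s}$. Composing $K$ updates gives
\begin{align*}
h_{s+1}&\le\beta h_s+O\big((h_s+\norm{\hat z^s})^2\big),\\
\hat z^{s+1}&=\hat z^s+\Theta(\hat z^s)\psi+O\big(\norm{\hat z^s}(h_s+\norm{\hat z^s}^2)\big).
\end{align*}
Fix $\beta<\beta_1<\beta_2<1$. In a small enough neighborhood of $\bar x$, we have $h_{s+1}\le\beta_1h_s+\kappa\norm{\hat z^s}^2$ and $\norm{\hat z^{s+1}}^2\ge\beta_2\norm{\hat z^s}^2$. By induction,
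\begin{equation}
\label{eq:h}
h_s\le\beta_1^sh_0+\frac{\kappa}{\beta_2-\beta_1}\norm{\hat z^s}^2.
\end{equation}
The run therefore remains in this neighborhood as long as $\hat z^s$ is small, and there
\begin{equation}
\label{eq:slow}
\hat z^{s+1}-\hat z^s=\Theta(\hat z^s)\psi+O\big(\norm{\hat z^s}^3+\beta_1^sh_0\norm{\hat z^s}\big).
\end{equation}

\emph{Step 3: the leakage follows a straight line.} Let $t_s=\sum_{j<s}\Theta(\hat z^j)$. By linear independence, there are $c_1,c_2>0$ such that
\[
c_1(\varepsilon+t)\le\norm{\varepsilon\omega+t\psi}\le c_2(\varepsilon+t)\qquad\text{for all }t\ge0.
\]
We claim that for a small fixed $\delta>0$, all small $\varepsilon$, and all $s$ with $t_s\le2\delta$,
\begin{equation}
\label{eq:line}
\begin{aligned}
\norm{\hat z^s-\varepsilon\omega-t_s\psi}&\le(\varepsilon+t_s)\big(o(1)+\kappa t_s\big)\\
&\le c_1(\varepsilon+t_s)/2,
\end{aligned}
\end{equation}
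where $\kappa$ does not depend on $\delta$ and the $o(1)$ is uniform in $s$.

This holds for $s=0$, since $\hat z^0/\varepsilon\to\omega$. If it holds for all $j<s$, then $\norm{\hat z^j}\le2c_2(\varepsilon+t_s)$ for these $j$. Summing the errors in \eqref{eq:slow} gives at most a constant times $(\varepsilon+t_s)(t_s+h_0)$. As $h_0=o(1)$, this proves the first inequality in \eqref{eq:line}. The second follows by taking $\delta$, and then $\varepsilon$, small.

\emph{Step 4: counting the sweeps.} By \eqref{eq:line}, the increment $t_{s+1}-t_s=\Theta(\hat z^s)$ is comparable to $(\varepsilon+t_s)^2$. There is thus a first index $S$ with $t_S\ge\delta$, and $t_S\le2\delta$. For a fixed $A>0$, let $S_A$ be the first index with $t_s\ge A\varepsilon$.

For $s<S_A$, \eqref{eq:line} gives $\Theta(\hat z^s)=\varepsilon^2\Theta(\omega+t_s\psi/\varepsilon)(1+o(1))$ uniformly. Hence
\[
\varepsilon S_A=\sum_{s<S_A}\frac{\varepsilon(t_{s+1}-t_s)}{\Theta(\hat z^s)}\to\int_0^A\frac{dt}{\Theta(\omega+t\psi)},
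\]
as a Riemann sum with mesh $O(\varepsilon)$. For $S_A\le s<S$, each sweep lowers $1/(\varepsilon+t_s)$ by at least a positive constant. Therefore $\varepsilon(S-S_A)\le\kappa/A$.

After $S_A$ sweeps, \eqref{eq:h} and \eqref{eq:line} give $x-\bar x\to0$, so that $f\to\bar f>\varphi$. Since the cost is nonincreasing, $T\ge KS_A$ for small $\varepsilon$. After $S$ sweeps, \eqref{eq:cost}, \eqref{eq:h} and \eqref{eq:line} give
\[
f=\bar f-t_S\inner\ell\psi+O(\delta^2)+o(1).
\]
By \eqref{eq:pos}, this is at most $\bar f-\delta\inner\ell\psi/2$ if $\delta$ was chosen small enough. Lemma~\ref{lem:final} then gives $T\le KS+O(1)$. Letting $\varepsilon\to0$ and then $A\to\infty$ completes the proof.
\end{proof}

It remains to find the leakage with which a run enters the plateau. This is where the solvers differ. The coordinates of $x^0$ are
\[
a_k=\eta_k/\sqrt m,\qquad z_k=\zeta_k/\sqrt m,
\]
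with independent $\eta_k\sim\mathcal N(0,1)$ and $\zeta_k\sim\mathcal N(0,\nu_k)$. The variable $mr_k^2$ is independent of these, and is chi-squared with $m-2$ degrees of freedom. We realize all $m$ on one probability space, such that $\eta$ and $\zeta$ do not depend on $m$ and $r_k\to1$ almost surely.

\begin{lemma}[Entering the Plateau]
\label{lem:enter}
Let $\varepsilon=m^{-1/2}$ if $\beta>0$, and $\varepsilon=m^{-1}$ if $\beta=0$. There is a random vector $\omega_\beta$, with a density on $\mathcal H$, such that almost surely
\[
x-\bar x\to0\quad\text{and}\quad z/\varepsilon\to\omega_\beta
\]
after a suitable number $s_m=o(\sqrt m)$ of sweeps, $s_m\ge1$. For $\beta>0$, $\omega_\beta$ is a centered Gaussian vector. For $\beta=0$, its entries $q\ge2$ are
\begin{equation}
\label{eq:omega0}
\omega_q=\alpha_q\eta_q\zeta_q+(\ell_q-\ell_{q-1})\textstyle\sum_{k\ge q}\zeta_k^2 .
\end{equation}
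\end{lemma}
\begin{proof}
\emph{Case $\beta>0$.} Consider the \emph{reference run}, which starts from $a=z=0$ and $r_k=1$. By \eqref{eq:step}, it keeps $z=0$, $a_k\ge0$, $r_k>0$ and $g_k\ge\beta$. In this run, an update of node $k$ multiplies $x_k-\bar x_k$ by $\beta$. Any other update moves $x_k$ toward the projection of $\bar x_k$ on the line through $x_k$, and does not increase $\norm{x_k-\bar x_k}$. Hence $x\to\bar x$ geometrically, and the deviations
\begin{equation}
\label{eq:g}
|g_k-1|\le\norm{x_k-\bar x_k}/\norm{x_k}
\end{equation}
are summable over the iterations.

In any run, iteration $i$ acts on the leakage by the linear map
\[
z_k^+=g_kz_k\quad(k\ne q),\qquad z_q^+=-\textstyle\sum_{k\ne q}g_kz_k.
\]
Let $\Phi_i$ be this map with the $g_k$ of the reference run. Since $g_k>0$, the map $\Phi_0$ sends $\R^K$ onto $\mathcal H$, and each $\Phi_i$ is a bijection of $\mathcal H$. On $\mathcal H$, the norm of $\Phi_i-I$ is $O(\max_k|g_k-1|)$, which is summable. The product $\Phi_i\cdots\Phi_0$ therefore converges to a map $\Phi^\beta$ from $\R^K$ onto $\mathcal H$. Thus $\omega_\beta\triangleq\Phi^\beta\zeta$ is a nondegenerate Gaussian vector on $\mathcal H$.

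Now fix $s$ and let $m\to\infty$. By continuity of \eqref{eq:step}, the first $s$ sweeps converge to those of the reference run, and $\sqrt m\,z\to\Phi_{sK-1}\cdots\Phi_0\zeta$. Letting $s=s_m$ tend to infinity slowly enough proves the claim.

\emph{Case $\beta=0$.} We take $s_m=1$, and show by induction on $q$ that after the update of node $q$:
\begin{enumerate}
\item[(i)] for $k\le q$, $x_k-\bar x_k\to0$ and $mz_k$ has a limit $\omega_k$, which does not depend on $q$;
\item[(ii)] for $k>q$, $x_k$ is a nonzero multiple of $x_k^0$ for large $m$, and $mz_k\to\zeta_k(\alpha_k\eta_k+(\ell_k-\ell_q)\zeta_k)$.
\end{enumerate}
The exact update depends only on the lines spanned by the blocks $k\ne q$. By the induction hypothesis, we may thus replace $x_k$ by $x_k^0$ for $k>q$. All blocks $k\ne q$ then have nonzero limits with zero leakage, so $\lambda\to\ell_q$ and $x_q^+-\bar x_q\to0$.

For $k<q$, we get $g_k\to1$, which preserves (i). For $k>q$, we get $\sqrt m\,g_k\to\alpha_k\eta_k+(\ell_k-\ell_q)\zeta_k$. This limit is almost surely nonzero, which gives (ii). Feasibility now shows that $mz_q$ converges, and that
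\[
\textstyle\sum_{k\le q}\omega_k=-\sum_{k>q}\zeta_k\big(\alpha_k\eta_k+(\ell_k-\ell_q)\zeta_k\big).
\]
Subtracting the equations for $q$ and $q-1$ gives \eqref{eq:omega0}. Conditionally on $\zeta$, the vector $(\omega_2,\dots,\omega_K)$ is almost surely a nondegenerate Gaussian. Hence $\omega_0$ has a density on $\mathcal H$.
\end{proof}

\subsection{Limit Law of the Convergence Time}

\begin{theorem}[Convergence Time of Exact and Damped Solvers]
\label{th:law}
Consider problem \eqref{eq:problem} with the cost \eqref{eq:white} and one null, in a fully-connected network with $K\ge3$. Let $\alpha_k,\nu_k>0$ and $\ell_k$ be fixed, with the $\ell_k$ not all equal, and let $x^0\sim\mathcal N(0,I/m)$. For $\varphi\in(f^\star,\bar f)$, let $T_m$ be the first $i\ge1$ at which DASF with the solver $S_\beta$ has $f(x^i)\le\varphi$. Then, in distribution as $m\to\infty$,
\begin{align}
\frac{T_m}{K\sqrt m}&\to\tau(\omega_\beta,\psi_\beta)&&\text{if }0<\beta<1,\\
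\frac{T_m}{Km}&\to\tau(\omega_0,\psi_0)&&\text{if }\beta=0.
\end{align}
Both limits are almost surely positive and finite, and do not depend on $\varphi$.
\end{theorem}
\begin{proof}
Since $\dim\mathcal H=K-1\ge2$ and $\omega_\beta$ has a density on $\mathcal H$, it is almost surely linearly independent of $\psi_\beta$. After the $s_m$ sweeps of Lemma~\ref{lem:enter}, the cost tends to $\bar f>\varphi$. By monotonicity, the level $\varphi$ has not yet been reached for large $m$. We apply Lemma~\ref{lem:cross} from that point on, and use $\varepsilon s_m\to0$. This gives almost sure convergence on our probability space, and hence convergence in distribution.
\end{proof}

On the time scale of the theorem, the cost therefore drops abruptly from $\bar f$ to $f^\star$. The Appendix verifies that $S_\beta$, $\beta>0$, is admissible on a nonempty class of these instances, so that the order $\sqrt m$ in Theorem~\ref{th:lower} cannot be increased.

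The gap between the solvers has a simple explanation. The random blocks are almost useless for lowering the cost, so the exact solver immediately scales them down by a factor of order $m^{-1/2}$. In doing so, it also discards most of the leakage from which the optimal cancellation has to be grown. A damped solver retains a fixed fraction of it. The next result shows that this effect already appears with finitely many steps.

\begin{corollary}[Cost of Additional Local Steps]
\label{cor:steps}
In the setting of Theorem~\ref{th:law}, assume that $\ell_2,\dots,\ell_K$ are not all equal. There is a random variable $\tau_*\in(0,\infty)$ such that, almost surely,
\[
\beta\,\tau(\omega_\beta,\psi_\beta)\to\tau_*\qquad\text{as }\beta\to0^+.
\]
With $n$ Newton steps of size $\mu\in(0,1)$, the limit of $T_m/(K\sqrt m)$ is thus asymptotic to $(1-\mu)^{-n}\tau_*$ as $n\to\infty$.
\end{corollary}
\begin{proof}
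In the reference run, a node that has not yet updated has $a_k=0$, and hence $g_k=\beta$. With $\chi=\sum_{k\ge2}\zeta_k$, this gives
\[
\Phi_0\zeta=\beta(-\chi,\zeta_2,\dots,\zeta_K).
\]
By \eqref{eq:g}, a node that has updated $s\ge1$ times has $|g_k-1|=O(\beta^s)$, uniformly for small $\beta$. As $\beta\to0$, the map $\Phi_1$ therefore tends to $z\mapsto(z_1,-z_1,0,\dots,0)$. The limits of $\Phi_2,\dots,\Phi_{K-1}$ leave such vectors unchanged, and the product of all later maps tends to the identity on $\mathcal H$. Hence
\[
\omega_\beta/\beta\to(-\chi,\chi,0,\dots,0),
\]
where $\chi\ne0$ almost surely. We also have $\psi_\beta\to\psi_0$. The entries of $\psi_0$ are $\ell_q-\ell_{q-1}$, and one of them with $q\ge3$ is nonzero. The two limits are thus linearly independent. The claim follows, because \eqref{eq:tau} is continuous at such pairs and homogeneous of degree $-1$ in $\omega$.
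\end{proof}

\begin{remark}[Max-SNR and LCMV filters]
Let $x^\circ$ be the steering vector of a single target in white noise, which is the signal model simulated in \cite{hb}, and add the constraint $b^Tx=0$. On any local feasible subspace, the Max-SNR and LCMV solutions are proportional to the projection of $x^\circ$. Exact DASF thus visits the same lines for these two filters as for \eqref{eq:white}, and the output SNR is proportional to $\norm{x^\circ}^2-2f(x^i)$. The case $\beta=0$ of Theorem~\ref{th:law} therefore applies to both. The ratio of the optimal SNR to the SNR on the plateau is $1+2(\bar f-f^\star)/\sum_k\alpha_k^2$, which can be arbitrarily large.
\end{remark}

\section{Conclusion}
\label{sec:concl}

Under null constraints, the convergence time of randomly initialized DASF depends polynomially on the number of sensors per node, even for a perfectly conditioned problem. When node-wise nulling is suboptimal by a fixed margin, every admissible solver needs $\Omega(\sqrt m)$ iterations. In the white-signal model, a damped step attains this order while the exact solver needs order $m$. Inexact solvers can therefore save communication as well as computation. The limit laws were obtained for one null, white signals and full connectivity, and we leave their extension to correlated signals and other topologies open.

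\appendix[Admissibility of the Damped Solver]

Take an instance of Section~\ref{sec:law} with $\alpha_k^2>2\bar f$ for all $k$, and let $0<\beta<1$. Assumption~\ref{ass:main} holds after rescaling $b$, which does not change the algorithm. We regard $S_\beta$ as a single step, so that $N=1$.

The reference run has nonzero blocks, and its cost tends to $\bar f$. At some fixed iteration, its cost is therefore below a number $\varphi_0<\min_k\alpha_k^2/2$. With probability tending to one, the actual run is close to the reference run up to this iteration, and by monotonicity it satisfies $f\le\varphi_0$ from then on. Consequently $f(x^1)$ is bounded, and all the norms $\norm{x_k^i}$ lie in a fixed compact subset of $(0,\infty)$. The same holds for the singular values of $C_q^i$, which are $1$ and the $\norm{x_k^i}$, $k\neq q$.

By \eqref{eq:dec}, the decrease of the cost is at least $\frac12\norm{x^{i+1}-x^i}^2$ for $i\ge1$, which gives (C2). The vector
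\[
C_q^{iT}(x^{i+1}-\hat x)=-\tfrac{\beta}{1-\beta}\,C_q^{iT}(x^{i+1}-x^i)
\]
is a subgradient of $\tilde L^i$ at the new point, which gives (C3). The run is thus admissible with probability tending to one, with constants that do not depend on $m$.

\begin{thebibliography}{10}
\bibitem{p1} C.~A. Musluoglu and A.~Bertrand, ``A unified algorithmic framework for distributed adaptive signal and feature fusion problems---Part I: Algorithm derivation,'' \emph{IEEE Trans. Signal Process.}, vol.~71, 2023.
\bibitem{p2} C.~A. Musluoglu, C.~Hovine, and A.~Bertrand, ``A unified algorithmic framework for distributed adaptive signal and feature fusion problems---Part II: Convergence properties,'' \emph{IEEE Trans. Signal Process.}, vol.~71, 2023.
\bibitem{ns} C.~Hovine and A.~Bertrand, ``A distributed adaptive algorithm for non-smooth spatial filtering problems in wireless sensor networks,'' arXiv:2403.08658, 2024.
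\bibitem{hb} C.~Hovine and A.~Bertrand, ``Distributed adaptive spatial filtering with inexact local solvers,'' arXiv:2405.03277, 2024.
\bibitem{abs} H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods,'' \emph{Math. Program.}, vol.~137, 2013.
\bibitem{dlcmv} A.~Bertrand and M.~Moonen, ``Distributed LCMV beamforming in a wireless sensor network with single-channel per-node signal transmission,'' \emph{IEEE Trans. Signal Process.}, vol.~61, no.~13, 2013.
\bibitem{gsc} S.~Markovich-Golan, S.~Gannot, and I.~Cohen, ``Distributed multiple constraints generalized sidelobe canceler for fully connected wireless acoustic sensor networks,'' \emph{IEEE Trans. Audio, Speech, Lang. Process.}, vol.~21, no.~2, 2013.
\bibitem{clz} Z.~Chen, L.~Luo, and Z.~Zhang, ``Communication lower bounds for distributed convex optimization: Partition data on features,'' in \emph{Proc. AAAI Conf. Artif. Intell.}, 2017.
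\bibitem{lt} Z.-Q. Luo and P.~Tseng, ``Error bounds and convergence analysis of feasible descent methods: A general approach,'' \emph{Ann. Oper. Res.}, vol.~46, 1993.
\bibitem{bgj} G.~Ben~Arous, R.~Gheissari, and A.~Jagannath, ``Online stochastic gradient descent on non-convex losses from high-dimensional inference,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
\end{thebibliography}

\end{document}
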